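\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ecal{\mathcal{E}}
\def\Kcal{\mathcal{K}}
\def\Asf{\mathsf{A}}
\def\Csf{\mathsf{C}}
\def\Dsf{\mathsf{D}}
\def\Fsf{\mathsf{F}}
\def\Gsf{\mathsf{G}}
\def\Isf{\mathsf{I}}
\def\Jsf{\mathsf{J}}
\def\Msf{\mathsf{M}}
\def\Psf{\mathsf{P}}
\def\Qsf{\mathsf{Q}}
\def\Tsf{\mathsf{T}}
\def\prox{\mathsf{prox}}
\def\one{\mathbf{1}}
\def\xhat{\widehat{x}}
\def\defn{\triangleq}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal Dimension-Free Rates for Plug-and-Play Reconstruction\\ with Bounded Averaged Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence results for plug-and-play (PnP) reconstruction often assume that the denoiser is either averaged or bounded. Sun, Wohlberg, and Kamilov showed that the first property gives PnP-ISTA an $O(1/t)$ squared residual, while the second alone does not prevent divergence. We determine what the two properties give together. Let the data-fidelity term be convex and $L$-smooth, with step size at most $1/L$. Let the denoiser be $\theta$-averaged and move every image by at most $\beta$, and let a fixed point lie within distance $R$ of the initialization. When only denoiser calls are counted, the best dimension-free guarantee on the fixed-point residual after $t\ge3$ calls is, up to absolute constants,
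$$\beta\,\min\Big\{1,\ \frac{1}{\sqrt t}\log\Big(1+\frac{\theta R}{\beta\sqrt t}\Big)\Big\}.$$
The lower bound holds for every least-squares problem with a large enough null space, and it applies to randomized algorithms. It shows that a \emph{squared} logarithm of the initial distance is unavoidable in the number of calls, although the denoiser is evaluated exactly. For proximal denoisers, deterministic algorithms, and $R/\beta$ of order at least $t^{3/2}$, we prove the same lower bound up to a factor $\log t$. We also give an online algorithm with logarithmic dependence on $R$ for minibatch gradients with bounded second moment.
\end{abstract}

\section{Introduction}

An image $x\in\R^n$ is commonly estimated from noisy measurements by balancing a data-fidelity term $d$ against prior knowledge. In the plug-and-play (PnP) framework~\cite{Venkat}, the prior is a denoiser $\Dsf$, and the reconstruction is a fixed point of
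\begin{equation}
\label{Eq:P}
\Psf(x)\defn\Dsf(x-\gamma\nabla d(x)),
\end{equation}
where $\gamma>0$ is a step size. There need not be an underlying objective function, so accuracy is measured by the residual $\|x-\Psf(x)\|$.

Sun, Wohlberg, and Kamilov~\cite{Sun} studied the iteration $x^k=\Psf(x^{k-1})$, called PnP-ISTA, under two conditions on $\Dsf$. For an \emph{averaged} denoiser, they proved that the squared residual is $O(R^2/t)$ on average over $t$ iterations, where $R$ is the initial distance to a fixed point. For a \emph{bounded} denoiser in the sense of Chan \emph{et al.}~\cite{Chan}, which moves no image by more than some $\beta$, they showed that the iteration can diverge. Many denoisers, including wavelet soft-thresholding and total variation (TV), satisfy both conditions. This raises the question of how far the rate of~\cite{Sun} can be improved when both are available.

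We answer this question up to absolute constants. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for all algorithms that use the denoiser as a black box on a sufficiently underdetermined least-squares problem (Proposition~\ref{Prop:Lower}). For fixed $\theta$, small $\epsilon/\beta$, and $R\epsilon/\beta^2$ large, reaching residual $\epsilon$ takes order $(\beta/\epsilon)^2\log^2(R\epsilon/\beta^2)$ calls. This is our main result. A second construction shows that, for deterministic algorithms and large $R/\beta$, restricting to proximal denoisers improves the residual by at most a factor $O(\log t)$ (Proposition~\ref{Prop:Prox}).

\item We match the lower bound for all values of the parameters with a batch algorithm that uses the proximal operator of $d$ (Proposition~\ref{Prop:Batch}). Reducing the residual to a small fixed fraction of $\beta$ thus takes order $\log^2(R/\beta)$ calls, whereas PnP-ISTA can need order $(R/\beta)^2$ (Proposition~\ref{Prop:ISTA}). An online variant keeps the logarithmic dependence on $R$ when the minibatch gradients have bounded second moment (Proposition~\ref{Prop:Online}).
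\end{itemize}

\section{Background}

We first fix the setting and then describe the closest earlier results. Norms are Euclidean and logarithms are natural unless marked otherwise.

\subsection{Averaged and bounded denoisers}

\begin{definition}
Let $\Fsf\defn\Isf-\Dsf$. The denoiser $\Dsf$ is $\theta$-averaged, for $\theta\in(0,1]$, if $\Isf-\Fsf/\theta$ is nonexpansive. It is $\beta$-bounded if $\|\Fsf(z)\|\le\beta$ for all $z\in\R^n$.
\end{definition}

We allow $\theta=1$, which covers all nonexpansive denoisers. In the notation of~\cite{Chan,Sun}, $\beta=\sigma\sqrt{cn}$, where $\sigma$ is the denoising strength. The proximal operator
$$\prox_r(z)\defn\mathop{\mathsf{arg\,min}}_x\big\{\tfrac12\|x-z\|^2+r(x)\big\}$$
of a convex $\beta$-Lipschitz function $r$ is $\frac12$-averaged and $\beta$-bounded. Cascades of such denoisers remain averaged and bounded, but are in general no longer proximal operators.

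\begin{assumption}
\label{As:Main}
The reconstruction problem has the following properties, with $\beta,R>0$.
\begin{enumerate}[label=(\alph*)]
\item The function $d$ is convex, $\nabla d$ is $L$-Lipschitz, and $\gamma\in(0,1/L]$.
\item The denoiser is $\theta$-averaged and $\beta$-bounded.
\item The operator $\Psf$ has a fixed point $x^\ast$ with $\|x^0-x^\ast\|\le R$.
\end{enumerate}
\end{assumption}

An \emph{algorithm with $t$ calls} knows $d,\gamma,\theta,\beta,R,x^0$, and $t$. It evaluates $\Dsf$ at $t$ adaptively chosen points and returns a point $\xhat$. All other computation is free. A randomized algorithm may also depend, measurably, on a random seed. Our bounds are expressed through
\begin{equation}
\label{Eq:Rate}
\Lambda\defn\frac{\theta R}{\beta\sqrt t},\qquad \ell\defn\log(1+\Lambda),\qquad \Ecal_t\defn\beta\min\Big\{1,\frac{\ell}{\sqrt t}\Big\}.
\end{equation}

\subsection{Known rates and lower bounds}

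Sreehari \emph{et al.}~\cite{Sreehari} analyzed PnP for denoisers that are proximal operators. Chan \emph{et al.}~\cite{Chan} used boundedness with a decreasing denoising strength, and Tirer and Giryes~\cite{Tirer} combined it with a contraction property on the null space of the measurement matrix. A recent discussion of these conditions is given in~\cite{Pritchard}. In this paper the denoiser stays fixed and no contraction is assumed.

Without boundedness, the optimal rate is known. Halpern's iteration~\cite{Halpern} has residual $O(R/t)$ for nonexpansive maps~\cite{Lieder,Diakonikolas}, and Park and Ryu~\cite{Park} proved an exactly matching lower bound with an affine map. For fixed $\theta$, this is the regime $\Lambda\le1$ of~\eqref{Eq:Rate}. Our contribution concerns the regime $\Lambda>1$.

Polylogarithmic dependence on the scale of a problem is familiar from recursive regularization, introduced by Allen-Zhu~\cite{AllenZhu} for stochastic convex optimization. Davis and Drusvyatskiy~\cite{Davis} adapted it to nonsmooth convex functions, and Chen and Luo~\cite{ChenLuo} to stochastic minimax problems. The resulting bounds carry a third power of the logarithm; see Lee and Kim~\cite{LeeKim} for recent variants. The algorithms below follow the same multiscale idea, and their analysis gives a second power.

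The closest lower bounds that we know have at most one logarithm. Kornowski and Shamir~\cite{Kornowski} prove separate bounds of orders $\epsilon^{-2}$ and $\log(1/\delta)$ for finding $(\delta,\epsilon)$-stationary points of Lipschitz functions. Foster \emph{et al.}~\cite{Foster} obtain the product of $\epsilon^{-2}$ and one logarithm, using noise in the oracle. Our bound is the product of $\epsilon^{-2}$ and two logarithms, for an exact oracle.

\section{Lower Bounds}

The lower bounds need no specially designed forward model. They only use directions that the measurements do not see.

\begin{assumption}
\label{As:LS}
The data-fidelity term is $d(x)=\frac12\|y-Hx\|^2$, with $\|H\|^2\le L$ and $\gamma\in(0,1/L]$, and $x^0$ minimizes $d$. We write $V$ for the null space of $H$.
\end{assumption}

\begin{proposition}
\label{Prop:Lower}
Let Assumption~\ref{As:LS} hold, and fix $t\ge1$, $\theta\in(0,1]$, and $\beta,R>0$.
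\begin{enumerate}[label=(\alph*)]
\item If $\dim V\ge2t+2$, then for every deterministic algorithm with $t$ calls there is a denoiser satisfying Assumption~\ref{As:Main} for which
$$\|\xhat-\Psf(\xhat)\|\ge\Ecal_t/300.$$
\item If $\dim V$ exceeds a threshold that depends only on $t$ and $\Lambda$, then for every randomized algorithm with $t$ calls there is such a denoiser for which $\|\xhat-\Psf(\xhat)\|\ge\Ecal_t/3300$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofLower}.
\end{proof}

The hard denoiser reveals one of $t+1$ hidden coordinates per call. Its residual $p$ responds to a force that starts at size $\Lambda$ and decays exponentially in the $\ell_1$-mass of $p$. While a coordinate remains hidden, a small residual must therefore have $\ell_1$-norm of order at least $\ell$, and hence Euclidean norm of order at least $\ell/\sqrt t$. The difficulty is to impose boundedness. Simply constraining $p$ to a ball spreads it over many hidden coordinates and leaks them. We make the force vanish before the constraint becomes active, and Lemma~\ref{Lem:Monotone} shows that this can be done without losing monotonicity.

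This denoiser is not built to have a symmetric Jacobian. The next result shows that symmetry cannot help much when $R/\beta$ is large.

\begin{proposition}
\label{Prop:Prox}
Let Assumption~\ref{As:LS} hold, with $t\ge1$, $\dim V\ge2t+2$, and $R\ge145\beta(t+1)^{3/2}$. For every deterministic algorithm with $t$ calls, there is a proximal operator $\Dsf$ of a convex function, satisfying Assumption~\ref{As:Main} with $\theta=1/2$, for which
$$\|\xhat-\Psf(\xhat)\|\ge\frac\beta3\min\Big\{1,\ \frac{\log(R/\beta)}{27\sqrt{t+1}\,\log(t+1)}\Big\}.$$
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofProx}.
\end{proof}

For $H=0$, this is a statement about convex optimization, since $\Fsf$ is then the gradient of a convex function that is $1$-smooth and $\beta$-Lipschitz. In high dimension and for large $R/\beta$, a deterministic method needs order at least $(\log(R/\beta)/\log\log(R/\beta))^2$ gradients of such a function just to reach gradient norm $\beta/4$.

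PnP-ISTA itself gains nothing from boundedness beyond the trivial bound of order $\beta$. This follows by truncating the rotation example of Gu and Yang~\cite{GuYang}.

\begin{proposition}
\label{Prop:ISTA}
For all $t\ge1$ and $\beta,R>0$, there is a problem in $\R^2$ satisfying Assumption~\ref{As:Main} with $\theta=1/2$ on which the iterates of PnP-ISTA obey
$$\|x^k-\Psf(x^k)\|^2\ge e^{-1}\min\{\beta^2,\ R^2/(t+1)\}\qquad\text{for all }k\le t.$$
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofISTA}.
\end{proof}

\section{Batch Algorithm}

To attain $\Ecal_t$, we take long steps that leave the fixed points unchanged. For $\eta\ge1$, define
$$\Gsf\defn\Isf-\gamma\nabla d,\qquad \Jsf_\eta\defn\Gsf\circ\prox_{(\eta-1)\gamma d},\qquad \Qsf\defn\Jsf_{1/\theta}\circ(\Isf-\Fsf/\theta).$$
Algorithm~\ref{Alg:Batch} performs $K$ inexact proximal point steps, halving the step length each time. It then runs Halpern's iteration on $\Qsf$. Each iteration uses one denoiser call, one gradient of $d$, and one proximal operator of $d$.

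\begin{algorithm}[t]
\caption{Restarted PnP}\label{Alg:Batch}
\begin{algorithmic}[1]
\State \textbf{input:} $x^0$, the budget $t$, and integers $K\ge0$, $m\ge1$, $b\ge1$
\State $u^0\leftarrow\Gsf(x^0)$
\For{$j=1,\dots,K$}
\State $\tau_j\leftarrow2^{K-j}t/\theta$ and $z^0\leftarrow u^{j-1}$
\State $z^k\leftarrow\Jsf_{\tau_j/k}\big(\tfrac1k[(k-1)z^{k-1}+u^{j-1}-\tau_j\Fsf(z^{k-1})]\big)$ for $k=1,\dots,m$
\State $u^j\leftarrow z^m$
\EndFor
\State $s^0\leftarrow u^K$ and $s^k\leftarrow\frac1{k+1}[s^0+k\,\Qsf(s^{k-1})]$ for $k=1,\dots,b$
\State \textbf{return} $\xhat\leftarrow\prox_{(1/\theta-1)\gamma d}\big(s^b-\Fsf(s^b)/\theta\big)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{Prop:Batch}
Let Assumption~\ref{As:Main} hold, let $t\ge3$, and put $b=\lfloor(t-1)/2\rfloor$. Compute $\xhat$ by the first rule that applies.
\begin{enumerate}[label=(\alph*)]
\item If $\ell\ge\sqrt t/12$, set $\xhat=\prox_{(R/\beta)\gamma d}(x^0)$.
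\item If $\Lambda\le1$, run Algorithm~\ref{Alg:Batch} with $K=0$.
\item Otherwise, run Algorithm~\ref{Alg:Batch} with $K=1+\lceil\log_2\Lambda\rceil$ and $m=\lfloor b/K\rfloor$.
\end{enumerate}
Then at most $t$ denoiser calls are made, and $\|\xhat-\Psf(\xhat)\|\le140\,\Ecal_t$.
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofBatch}.
\end{proof}

Propositions~\ref{Prop:Lower} and~\ref{Prop:Batch} together determine the number of calls needed for a given accuracy.

\begin{corollary}
\label{Cor:Calls}
Let $0<\epsilon<\beta/300$ and $X=\theta R\epsilon/\beta^2$. Consider the least $t\ge3$ for which a deterministic algorithm with $t$ calls guarantees residual at most $\epsilon$ under Assumption~\ref{As:Main} in every dimension. Up to absolute constants, it equals
$$1+\frac{\theta R}{\epsilon}\quad\text{if }X\le2,\qquad\qquad\frac{\beta^2}{\epsilon^2}\log^2X\quad\text{if }X\ge2.$$
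\end{corollary}
\begin{proof}
See Appendix~\ref{Sec:ProofBatch}.
\end{proof}

\section{Online Algorithm}

For large datasets, the proximal operator of $d$ and even its full gradient may be too expensive. Following~\cite{Sun}, we now access $d$ only through a minibatch estimate $\hat\nabla d$.

\begin{assumption}
\label{As:Online}
Assumption~\ref{As:Main} holds, the minibatches are independent, and for all $x\in\R^n$,
$$\E[\hat\nabla d(x)]=\nabla d(x)\qquad\text{and}\qquad\E\big[\|\hat\nabla d(x)\|^2\big]\le\mu^2.$$
\end{assumption}

This is stronger than the variance bound in~\cite{Sun}. It holds for any minibatch size when $d$ is an average of Lipschitz losses, such as Huber losses. It does not hold for least squares with $H\ne0$.

\begin{algorithm}[t]
\caption{Restarted online PnP}\label{Alg:Online}
\begin{algorithmic}[1]
\State \textbf{input:} $u^0=x^0$ and integers $K,m\ge1$
\For{$j=1,\dots,K$}
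\State $\tau_j\leftarrow2^{K-j}$ and $z^0\leftarrow u^{j-1}$
\For{$k=1,\dots,m$}
\State $x\leftarrow\Dsf(z^{k-1})$ and $g^k\leftarrow z^{k-1}-x+\gamma\hat\nabla d(x)$
\State $z^k\leftarrow\frac1k[(k-1)z^{k-1}+u^{j-1}-\tau_jg^k]$
\EndFor
\State $u^j\leftarrow z^m$
\EndFor
\State \textbf{return} $\xhat\leftarrow\Dsf(u^K)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{Prop:Online}
Let Assumption~\ref{As:Online} hold. Put $M=\beta+\gamma\mu$ and $K=1+\lceil\log_2((1+R/M)\sqrt t)\rceil$, and suppose that $t>K$. Then Algorithm~\ref{Alg:Online} with $m=\lfloor(t-1)/K\rfloor$ uses at most $t$ denoiser calls and $t$ minibatches, and
$$\E\big[\|\xhat-\Psf(\xhat)\|^2\big]\le\frac{128K^2M^2}{t}.$$
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofOnline}.
\end{proof}

Unlike the bound stated for PnP-SGD in~\cite{Sun}, this bound tends to zero at a fixed step size and minibatch size, and it depends on $R$ only logarithmically. Suppose that $\gamma\mu\le\beta$, $\theta\ge1/2$, and $t\le R/\beta\le e^{\sqrt t}$. Then the bound is $O(\Ecal_t^2)$, so Proposition~\ref{Prop:Lower}(b) with $H=0$ shows that it is optimal up to a constant in high dimension.

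\section{Conclusion}

Boundedness of the denoiser does not make PnP-ISTA converge, and it does not improve the worst-case rate of that algorithm for averaged denoisers. It does change what other algorithms can achieve. In high dimension, the number of calls needed at a fixed small relative accuracy grows as the squared logarithm of the initial distance, and this growth is optimal. These are worst-case results: the hard denoisers are artificial, and we have not optimized the constants. For proximal denoisers, a gap of order $\log t$ remains, and Proposition~\ref{Prop:Prox} does not cover randomized algorithms or small $R/\beta$.

\section{Appendix}

\subsection{Preliminaries}
\label{Sec:Prelims}

An operator $\Csf$ is \emph{firmly nonexpansive} if $\langle\Csf(x)-\Csf(x'),x-x'\rangle\ge\|\Csf(x)-\Csf(x')\|^2$ for all $x,x'$. Equivalently, $\Isf-2\Csf$ is nonexpansive. We use three standard facts~\cite{Bauschke}. If $\Qsf$ is nonexpansive, then $(\Isf-\Qsf)/2$ is firmly nonexpansive, and hence monotone. Under Assumption~\ref{As:Main}(a), both $\gamma\nabla d$ and $\Gsf$ are firmly nonexpansive. A nonexpansive gradient of a convex function is the proximal operator of a convex function~\cite{Moreau}.

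\begin{lemma}
\label{Lem:VI}
Let $\Kcal\subset\R^N$ be nonempty, compact, and convex. Let $\Msf:\Kcal\to\R^N$ be continuous with $\langle\Msf(p)-\Msf(p'),p-p'\rangle\ge\|p-p'\|^2$. For each $x$ there is a unique $p\in\Kcal$ with
$$\langle\Msf(p)-x,\ p'-p\rangle\ge0\qquad\text{for all }p'\in\Kcal,$$
and the map $x\mapsto p$ is firmly nonexpansive.
\end{lemma}
\begin{proof}
For existence, apply Brouwer's theorem to the projection of $p-\Msf(p)+x$ onto $\Kcal$. Adding the inequalities for two solutions gives $\langle x-x',p-p'\rangle\ge\|p-p'\|^2$, which proves the rest.
\end{proof}

\begin{definition}
A chain of length $N$, radius $\rho$, level $\delta$, and tolerance $\omega\ge0$ is a firmly nonexpansive map $\Csf:\R^N\to\R^N$ with $\|\Csf\|\le1$ everywhere, a zero of norm at most $\rho$, and the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item If $|x_j|\le\omega$ for all $j\ge k$, then $\Csf_j(x)=0$ for all $j>k$.
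\item If $|x_N|\le\omega$, then $\|\Csf(x)\|\ge\delta$.
\end{enumerate}
\end{definition}

The next lemma turns a chain into a hard denoiser. It uses the resisting oracle of Nemirovsky and Yudin~\cite{Nemirovsky} and the random rotation argument of~\cite{Woodworth,Carmon}.

\begin{lemma}
\label{Lem:Chain}
Let Assumption~\ref{As:LS} hold, and let $\Csf$ be a chain of length $N=t+1$ with $\rho\le2\theta R/\beta$.
\begin{enumerate}[label=(\alph*)]
\item If $\dim V\ge2N$, every deterministic algorithm with $t$ calls has residual at least $\beta\delta$ for some denoiser satisfying Assumption~\ref{As:Main}. If $\Csf$ is a gradient and $\theta=1/2$, this denoiser is a proximal operator.
\item If $\omega>0$ and $\dim V$ is large enough in terms of $N,\rho,\omega$, every randomized algorithm with $t$ calls has residual at least $\beta\delta/11$ with probability at least $1/2$, for some denoiser satisfying Assumption~\ref{As:Main}.
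\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $V$. Given a firmly nonexpansive $\Phi:V\to V$ with $\|\Phi\|\le1$ and a zero $v^\ast$ of norm at most $\rho$, define
$$\Dsf(z)=z-\beta\,\Phi\big(2\theta\,\Pi(z-x^0)/\beta\big).$$
Since $\Phi\circ\Pi$ is firmly nonexpansive, $\Dsf$ is $\theta$-averaged and $\beta$-bounded. As $\nabla d$ is orthogonal to $V$,
$$x-\Psf(x)=\gamma\nabla d(x)+\beta\,\Phi\big(2\theta\,\Pi(x-x^0)/\beta\big),$$
and the two terms are orthogonal. In particular, $x^0+\beta v^\ast/(2\theta)$ is a fixed point within distance $R$ of $x^0$. If $\Phi$ is a gradient and $\theta=1/2$, then $\Dsf$ is a monotone nonexpansive gradient, and so a proximal operator. One evaluation of $\Phi$ simulates one denoiser call. It therefore suffices to bound $\|\Phi(v^N)\|$ from below for an algorithm that queries $\Phi$ at $v^1,\dots,v^t\in V$ and returns $v^N\in V$.

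Let $U$ have orthonormal columns $u_1,\dots,u_N\in V$, and let $U_k$ be $U$ with the columns after the $k$th set to zero. The map $\Phi_0(v)=U\Csf(U^\top v)$ has the properties required of $\Phi$.

(a) Take $\Phi=\Phi_0$. Once $v^k$ is chosen, pick $u_k$ orthogonal to $v^1,\dots,v^k$ and $u_1,\dots,u_{k-1}$. The coordinates of $U^\top v^k$ with index at least $k$ then vanish, however the later columns are chosen. By (C1), the answer $\Phi_0(v^k)$ depends only on $u_1,\dots,u_k$, so the construction is consistent. By (C2), $\|\Phi_0(v^N)\|\ge\delta$.

(b) We first make distant queries uninformative. Let $a=\max\{25,2\rho\}$. Let $\chi(v)$ be $3-\|v\|/a$ clipped to $[0,1]$, and let $h(v)$ be $\|v\|/a-1$ clipped to $[0,2]$. Set
$$\Psi(v)=4h(v)\,v/\|v\|,\qquad\Phi=\tfrac19(\chi\Phi_0+\Psi),$$
with $\Psi(0)=0$. Then $\Phi$ is Lipschitz, $\|\Phi\|\le1$, and the zero $v^\ast$ of $\Phi_0$ is a zero of $\Phi$.

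Almost everywhere, the Jacobian of $9\Phi$ is $\chi\nabla\Phi_0+B$, where $B=\nabla\Psi+\Phi_0\nabla\chi^\top$. The matrix $\nabla\Psi$ is symmetric with eigenvalues in $[0,4/a]$. On the shell $2a<\|v\|<3a$ these eigenvalues are at least $2/a$ and $\|\nabla\chi\|=1/a$, so $\langle Be,e\rangle\ge\|e\|^2/a$ and $\|B\|\le5/a$. Off the shell, $B=\nabla\Psi$. In both cases $B$ is firmly nonexpansive, and so is $\chi\nabla\Phi_0$. The Jacobian of $\Phi$ is a convex combination of these two matrices and zero. Hence $\|\Isf-2\nabla\Phi\|\le1$ almost everywhere, and $\Phi$ is firmly nonexpansive.

If $\|v\|\ge2a$, then $\|\Phi(v)\|\ge(4-1)/9\ge\delta/11$. If $a\le\|v\|\le2a$, monotonicity gives
$$\langle\Phi_0(v),v\rangle\ge\langle\Phi_0(v),v^\ast\rangle\ge-\tfrac12\|\Phi_0(v)\|\|v\|,$$
so $\|\Phi_0(v)+\Psi(v)\|^2\ge\frac34\|\Phi_0(v)\|^2$. As $\Psi$ vanishes for $\|v\|\le a$, we get $\|\Phi(v)\|\ge\|\Phi_0(v)\|/11$ whenever $\|v\|\le2a$.

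Now draw $U$ uniformly at random. Consider the modified run in which the $k$th query is answered with $U_k$ in place of $U$. In this run, $v^k$ depends only on the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $\dim V-N$. By Chebyshev's inequality, with probability at least
$$1-\frac{9a^2N^2}{\omega^2(\dim V-N)},$$
we have $|u_j^\top v^k|\le\omega$ for all $j\ge k$ and all $k$ with $\|v^k\|\le3a$. This probability is at least $1/2$ for large $\dim V$.

On this event the modified answers are the true ones. This is clear if $\|v^k\|>3a$, since $\chi(v^k)=0$. Otherwise, $\Csf(U^\top v^k)$ and $\Csf(U_k^\top v^k)$ vanish after coordinate $k$, while their arguments agree up to coordinate $k$, so firm nonexpansiveness forces them to be equal. The two runs thus coincide, and (C2) with the preceding bounds gives $\|\Phi(v^N)\|\ge\delta/11$. Averaging over $U$ yields one $U$ for which this holds with probability at least $1/2$ over the seed.
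\end{proof}

\subsection{Proof of Proposition~\ref{Prop:Lower}}
\label{Sec:ProofLower}

For $p\in\R_+^N$, define capacities $c_k$ and weights $w_k$ as follows. Start from $c_0=w_0=1$. If $p_k<c_{k-1}$, set
\begin{equation}
\label{Eq:Recursion}
\alpha_k=\frac{p_k}{c_{k-1}},\qquad c_k=c_{k-1}(1-\alpha_k^2)^2,\qquad w_k=w_{k-1}(1-\alpha_k)^{49}.
\end{equation}
Otherwise, set $c_k=w_k=0$. Both sequences are nonincreasing, $0\le w_k\le c_k$, and $w_k>0$ exactly when $c_k>0$. Write $S_k=p_1+\dots+p_k$. We need two consequences of~\eqref{Eq:Recursion}:
\begin{align}
w_k>0\quad&\Longrightarrow\quad p_1^2+\dots+p_k^2<1,\label{Eq:Stop}\\
\|p\|\le1/4\quad&\Longrightarrow\quad w_N\ge e^{-98S_N}.\label{Eq:Decay}
\end{align}
Indeed, whenever $p_k<c_{k-1}$,
$$c_{k-1}^2-4p_k^2\le c_k^2\le c_{k-1}^2-p_k^2.$$
Summing the upper bound gives~\eqref{Eq:Stop}. If $\|p\|\le1/4$, the lower bound and induction give $c_k^2\ge3/4$ for all $k$. Then $-\log(1-\alpha_k)\le p_k/(c_{k-1}-p_k)\le2p_k$, which gives~\eqref{Eq:Decay}.

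The following lemma is the core of the construction. Its proof uses a storage function, as in the theory of dissipative systems~\cite{Willems}.

\begin{lemma}
\label{Lem:Monotone}
For all $p,p'\in\R_+^N$, we have $\sum_{k=1}^N(p_k-p'_k)(w_k(p)-w_k(p'))\le0$.
\end{lemma}
\begin{proof}
The update $(c_{k-1},w_{k-1},p_k)\mapsto(c_k,w_k)$ is continuous on the convex set $\{0\le w\le c,\ p\ge0\}$. For $c>0$ it is continuously differentiable, with bounded partial derivatives because $w/c\le1$. Hence all $c_k$ and $w_k$ are Lipschitz functions of $p$.

Move along the segment from $p'$ to $p$, and denote derivatives by dots. It suffices to prove $\sum_k\dot p_k\dot w_k\le0$ at interior points where all these derivatives exist. If $w_k=0$ at such a point, then $\dot w_k=0$, since $w_k\ge0$. The other indices form an initial segment. For them, and for $k=0$, put
$$y_k=\frac{\dot w_k}{49w_k},\qquad\xi_k=\frac{\dot c_k}{c_k},\qquad E_k=c_kw_k\Big(\frac{y_k^2}2+\frac{\xi_k^2}{32}\Big).$$
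Since $E_0=0$ and $E_k\ge0$, the lemma follows by summation once we show
\begin{equation}
\label{Eq:Storage}
-\tfrac1{49}\,\dot p_k\dot w_k-E_k+E_{k-1}\ge0.
\end{equation}

Abbreviate $\alpha=\alpha_k$, $s=1-\alpha$, $g=s^2(1+\alpha)^2$, $y=y_{k-1}$, $\xi=\xi_{k-1}$, and $h=-\dot\alpha/s$. Differentiating~\eqref{Eq:Recursion} gives
$$y_k=y+h,\qquad\xi_k=\xi+\frac{4\alpha}{1+\alpha}h,\qquad\dot p_k=c_{k-1}(\alpha\xi-sh).$$
The left side of~\eqref{Eq:Storage}, divided by $c_{k-1}w_k$, is therefore
\begin{align*}
Z={}&s\Big(1-\frac{s(1+\alpha)^2}2-\frac{s\alpha^2}2\Big)h^2+(s-g)\,hy-\alpha\Big(1+\frac{s^2(1+\alpha)}4\Big)h\xi\\
&-\alpha\,y\xi+(s^{-49}-g)\Big(\frac{y^2}2+\frac{\xi^2}{32}\Big).
\end{align*}
For $\alpha\in[0,1)$, we have $s(1+\alpha)^2\le32/27$ and $s\alpha^2\le4/27$, so the coefficient of $h^2$ is at least $s/3$. We also have
$$|s-g|=s\alpha\,|\alpha^2+\alpha-1|\le\alpha,\qquad s^2(1+\alpha)\le1,\qquad s^{-49}-g\ge\Big(1+\frac\alpha s\Big)^{49}-1\ge\frac{49\alpha}s.$$
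The terms of $Z$ that contain $h$ thus sum to at least
$$\frac s3h^2-\alpha|h|\Big(|y|+\frac54|\xi|\Big)\ge-\frac{3\alpha^2}{4s}\Big(|y|+\frac54|\xi|\Big)^2.$$
Using $\alpha\le1$ and $s\le1$, we conclude that
\begin{align*}
Z&\ge\frac\alpha s\Big[49\Big(\frac{y^2}2+\frac{\xi^2}{32}\Big)-\frac34\Big(|y|+\frac54|\xi|\Big)^2-|y\xi|\Big]\\
&=\frac\alpha s\Big[18y^2+\frac{23}{64}\big(|\xi|-4|y|\big)^2\Big]\ge0.\qedhere
\end{align*}
\end{proof}

We now build the chain. Let $N=t+1$, $\omega=\ell/(6N)$, and
$$\Kcal=\{p\in\R_+^N:\|p\|\le1\},\qquad\Msf_k(p)=2S_k-\Lambda w_k(p)+2\omega k.$$
Every $e\in\R^N$ satisfies $2\sum_ke_k(e_1+\dots+e_k)=\|e\|^2+(\one^\top e)^2$. Together with Lemma~\ref{Lem:Monotone}, this shows that Lemma~\ref{Lem:VI} applies. Let $\Csf(x)=p$ be the resulting map. It is firmly nonexpansive and bounded by one. It vanishes at $-\Lambda\one$, because $\Msf(0)+\Lambda\one$ has nonnegative entries. By the Karush--Kuhn--Tucker (KKT) conditions, there is $\kappa\ge0$, equal to zero if $\|p\|<1$, such that
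\begin{equation}
\label{Eq:KKT}
x_j\le\Msf_j(p)+\kappa p_j\quad\text{for all }j,\qquad\text{with equality if }p_j>0.
\end{equation}

To verify (C1), let $|x_j|\le\omega$ for $j\ge k$, and suppose that the last positive coordinate of $p$ has index $l>k$. Then $\Msf_l(p)\le\omega$ by~\eqref{Eq:KKT}, which forces $w_l>0$. By~\eqref{Eq:Stop}, $\|p\|<1$ and so $\kappa=0$. Now~\eqref{Eq:KKT} gives $\Msf_k(p)\ge-\omega$. Since the weights are nonincreasing,
$$\Msf_l(p)\ge\Msf_k(p)+2p_l+2\omega>\omega,$$
which is a contradiction.

To verify (C2), let $|x_N|\le\omega$ and suppose that $\|p\|\le1/4$. Then $\kappa=0$ and $\Msf_N(p)\ge-\omega$. By~\eqref{Eq:Decay} and $(2N+1)\omega\le\ell/2$,
$$\Lambda\le(2S_N+\ell/2)\,e^{98S_N}\le e^{100S_N+\ell/2}-1.$$
Hence $S_N\ge\ell/200$, and the Cauchy--Schwarz inequality gives $\|p\|\ge\ell/(200\sqrt N)$.

Thus $\Csf$ is a chain with tolerance $\omega>0$, radius $\Lambda\sqrt N\le2\theta R/\beta$, and level $\delta=\min\{1/4,\ \ell/(200\sqrt N)\}$. Since $N\le2t$, we have $\beta\delta\ge\Ecal_t/300$. Lemma~\ref{Lem:Chain} gives both claims.\qed

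\subsection{Proof of Proposition~\ref{Prop:Prox}}
\label{Sec:ProofProx}

We couple $K$ smoothed copies of the max-function of~\cite{Nemirovsky} at separated scales. Let $N=t+1$ and $\Gamma=145N^{3/2}$. Let $K\ge1$ be the largest integer with $\Gamma^{2K-1}\le R/\beta$, and put $\lambda_l=4\Gamma^{2(K-l)}$. Consider $q=(q^1,\dots,q^K)$ with each $q^l\in\Delta\defn\{p\in\R_+^N:\one^\top p\le1\}$. Write $p^l=q^1+\dots+q^l$, with $p^0=0$, and impose $\|p^K\|\le3$. All $p^l$ then have norm at most $3$. On this convex set, define
$$h(q)=\sum_{l=1}^K\lambda_l\Big[\frac12\|q^l\|^2+3\sum_{k=1}^Nk\,q_k^l+6N(\one^\top q^l)\big(\|p^{l-1}\|^2-2\big)\Big].$$

For a direction $e=(e^1,\dots,e^K)$, put $\nu_l=\sqrt{\lambda_l}\,\|e^l\|$ and $\bar e^l=e^1+\dots+e^l$. The second derivative of $h$ along $e$ is
\begin{align*}
&\sum_l\lambda_l\Big[\|e^l\|^2+24N(\one^\top e^l)\langle p^{l-1},\bar e^{l-1}\rangle+12N(\one^\top q^l)\|\bar e^{l-1}\|^2\Big]\\
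&\qquad\ge\sum_l\nu_l^2-72N^{3/2}\sum_{j<l}\Gamma^{j-l}\nu_j\nu_l\ \ge\ \frac12\sum_l\nu_l^2\ \ge\ \|\bar e^K\|^2.
\end{align*}
The last two steps use $72N^{3/2}/(\Gamma-1)\le1/2$ and $\sum_l1/\lambda_l\le1/2$. So the maximizer in
$$f(x)=\max_q\big\{\langle x,p^K\rangle-h(q)\big\}$$
is unique, and $\nabla f(x)=p^K$ by Danskin's theorem. Adding the optimality conditions at two points, as in Lemma~\ref{Lem:VI}, shows that $\nabla f$ is firmly nonexpansive.

The terms of $h$ with index above $l$ contribute between $0$ and $36N\sum_{j>l}\lambda_j\le\lambda_l$ to the derivative in $q_k^l$. Therefore
$$h_{l,k}\defn\frac{\partial h}{\partial q_k^l}=\lambda_l\big[3k+6N(\|p^{l-1}\|^2-2)+\varepsilon_{l,k}\big],\qquad\varepsilon_{l,k}\in[0,2],$$
which is strictly increasing in $k$. By the KKT conditions, there is $\kappa\ge0$, equal to zero if $\|p^K\|<3$, such that each $q^l$ maximizes over $\Delta$ the linear form with coefficients
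$$g_{l,k}=x_k-\kappa p_k^K-h_{l,k}.$$

Suppose that $x_j=0$ for $j\ge k$. If $\kappa=0$, then $g_{l,j}<g_{l,k}$ for all $l$ and all $j>k$, so $p_j^K=0$ for $j>k$. If $\kappa>0$, let $l$ be the last index with $q^l\ne0$, and choose $i$ with $q_i^l>0$. Then $\|p^{l-1}\|\ge2$ and $g_{l,i}\ge0$, so $x_i-\kappa p_i^K\ge h_{l,i}>0$. In particular, $i<k$. It follows that $g_{l',j}<g_{l',i}$ for all $l'$ and all $j\ge k$, so again $p_j^K=0$ for $j>k$.

Suppose next that $x_N=0$ and $\|p^K\|\le1$. Then $\kappa=0$ and $g_{l,N}\ge\lambda_l(3N-2)>0$. Every $q^l$ therefore has mass one, and $\|p^K\|\ge K/\sqrt N$. Finally, at $x=-12N\lambda_1\one$ and $q=0$, all $g_{l,k}$ are negative, so $\nabla f(x)=0$.

It follows that $\Csf(x)=\frac13\nabla f(3x)$ is a gradient and a chain, with tolerance zero, level $\frac13\min\{1,K/\sqrt N\}$, and radius $4N^{3/2}\lambda_1\le\Gamma^{2K-1}\le R/\beta$. The choice of $K$ and the bound $\log\Gamma\le9\log N$ give
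$$\log(R/\beta)<(2K+1)\log\Gamma\le27K\log N.$$
Lemma~\ref{Lem:Chain}(a) completes the proof.\qed

\subsection{Proof of Proposition~\ref{Prop:ISTA}}
\label{Sec:ProofISTA}

Take $d=0$ and $\|x^0\|=R$. Let $W$ be the planar rotation by a right angle, and choose $a>0$ with $1+a^2=\max\{t+1,R^2/\beta^2\}$. Let $\Fsf$ be the map of Lemma~\ref{Lem:VI} for $\Msf=\Isf+aW$ and the ball of radius $\beta$ about the origin. Then $\Dsf=\Isf-\Fsf$ satisfies Assumption~\ref{As:Main} with $x^\ast=0$. For $\|x\|\le R$, we have $\Fsf(x)=(\Isf+aW)^{-1}x$ and $\Dsf(x)=aW\Fsf(x)$. Hence
$$\|\Fsf(x^k)\|^2=\frac{R^2}{1+a^2}\Big(1-\frac1{1+a^2}\Big)^k,$$
and the last factor is at least $1/e$ for $k\le t$.\qed

\subsection{Proof of Proposition~\ref{Prop:Batch}}
\label{Sec:ProofBatch}

The first lemma shows that the errors of successive proximal steps add in squares.

\begin{lemma}
\label{Lem:Restart}
If $\langle v-v',z-z'\rangle\ge0$ and $z+\tau v=u$ with $\tau>0$, then $\|v\|^2\le\|v'\|^2+\|u-z'\|^2/\tau^2$.
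\end{lemma}
\begin{proof}
With $e=(u-z')/\tau$, the hypothesis reads $\langle v-v',e-v\rangle\ge0$. Now use the identity
$$\|v'\|^2+\|e\|^2-\|v\|^2=\|v'+e-v\|^2+2\langle v-v',e-v\rangle.$$
\end{proof}

The second lemma extends the known analysis of Halpern's iteration~\cite{Lieder,Diakonikolas} to a comparison point that is only approximately fixed.

\begin{lemma}
\label{Lem:Halpern}
Let $\Qsf$ be nonexpansive and $s^k=\frac1{k+1}[s^0+k\Qsf(s^{k-1})]$. For all $z$ and all $k\ge1$,
$$\|s^k-\Qsf(s^k)\|\le\|z-\Qsf(z)\|+2\|s^0-z\|/k.$$
\end{lemma}
\begin{proof}
Put $r^k=s^k-\Qsf(s^k)$ and $a^k=s^0-s^k$. Then
$$s^{k+1}-s^k=\frac{a^{k+1}}{k+1}-r^k=\frac{a^k-(k+1)r^k}{k+2}.$$
In the inequality $\langle r^{k+1}-r^k,s^{k+1}-s^k\rangle\ge\frac12\|r^{k+1}-r^k\|^2$, pair the first expression with $r^{k+1}$ and the second with $r^k$. This shows that $(k+1)[\langle r^k,a^k\rangle-\frac k2\|r^k\|^2]$ is nondecreasing in $k$. It vanishes at $k=0$, so it is nonnegative.

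Let $r=z-\Qsf(z)$ and $\rho=\|s^0-z\|$. Induction gives $\|s^k-z\|\le\rho+\frac k2\|r\|$. By monotonicity of $\Isf-\Qsf$,
$$\tfrac k2\|r^k\|^2\le\langle r^k,s^0-z\rangle+\langle r,z-s^k\rangle\le\rho\big(\|r^k\|+\|r\|\big)+\tfrac k2\|r\|^2,$$
which implies the claim.
\end{proof}

Write $\Tsf(x)=x-\Psf(x)=\gamma\nabla d(x)+\Fsf(\Gsf(x))$. Firm nonexpansiveness of $\gamma\nabla d$ means that
\begin{equation}
\label{Eq:Coco}
\langle\nabla d(x)-\nabla d(x'),\ \Gsf(x)-\Gsf(x')\rangle\ge0.
\end{equation}
Since $\Fsf$ is monotone, it follows that
\begin{equation}
\label{Eq:Pair}
\langle\Tsf(x)-\Tsf(x'),\ \Gsf(x)-\Gsf(x')\rangle\ge0.
\end{equation}
For $\eta\ge1$, the optimality condition of the proximal operator is
\begin{equation}
\label{Eq:Resolvent}
x=\prox_{(\eta-1)\gamma d}(v)\quad\Longleftrightarrow\quad v=\Gsf(x)+\eta\gamma\nabla d(x).
\end{equation}
By~\eqref{Eq:Coco} and~\eqref{Eq:Resolvent}, $\Jsf_\eta$ is nonexpansive, and hence so is $\Qsf$.

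\emph{The restarts.} Fix a stage $j$ and write $\tau=\tau_j$, so that $\tau\ge t\ge m$. The map $z\mapsto\Jsf_\tau(u^{j-1}-\tau\Fsf(z))$ is continuous with bounded range, so it has a fixed point $\bar z^j$. By~\eqref{Eq:Resolvent}, there is $\bar x^j$ with
$$\bar z^j=\Gsf(\bar x^j)\qquad\text{and}\qquad\bar z^j+\tau\Tsf(\bar x^j)=u^{j-1}.$$
Again by~\eqref{Eq:Resolvent}, each of the $m$ inner updates leaves $\bar z^j$ fixed. Monotonicity and boundedness of $\Fsf$ give
\begin{align*}
k^2\|z^k-\bar z^j\|^2&\le\big\|(k-1)(z^{k-1}-\bar z^j)-\tau\big(\Fsf(z^{k-1})-\Fsf(\bar z^j)\big)\big\|^2\\
&\le(k-1)^2\|z^{k-1}-\bar z^j\|^2+4\tau^2\beta^2.
\end{align*}
Summing over $k$ yields
\begin{equation}
\label{Eq:Inner}
\|u^j-\bar z^j\|\le2\tau_j\beta/\sqrt m.
\end{equation}
Set $\bar x^0=x^\ast$ and $\bar z^0=\Gsf(x^\ast)$, so that $\Tsf(\bar x^0)=0$ and $\|u^0-\bar z^0\|\le R$. By~\eqref{Eq:Pair}, Lemma~\ref{Lem:Restart} applies to consecutive stages. For $K\ge1$, since $\tau_{j-1}=2\tau_j$, it gives
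\begin{equation}
\label{Eq:Outer}
\|\Tsf(\bar x^K)\|^2\le\frac{R^2}{\tau_1^2}+\frac{16(K-1)\beta^2}m.
\end{equation}

\emph{The final phase.} By~\eqref{Eq:Resolvent}, $\bar z^K=\Jsf_{1/\theta}(\bar z^K+\gamma\nabla d(\bar x^K)/\theta)$, so $\|\bar z^K-\Qsf(\bar z^K)\|\le\|\Tsf(\bar x^K)\|/\theta$. The output satisfies $\Gsf(\xhat)=\Qsf(s^b)$ and, by~\eqref{Eq:Resolvent},
$$\Tsf(\xhat)/\theta=(\Isf-\Fsf/\theta)(s^b)-(\Isf-\Fsf/\theta)(\Qsf(s^b)).$$
Thus $\|\Tsf(\xhat)\|\le\theta\|s^b-\Qsf(s^b)\|$. Lemma~\ref{Lem:Halpern} and $b\ge t/4$ now give
\begin{equation}
\label{Eq:Final}
\|\Tsf(\xhat)\|\le\|\Tsf(\bar x^K)\|+8\theta\|u^K-\bar z^K\|/t.
\end{equation}
The number of denoiser calls is $Km+b+1\le t$.

\emph{The three cases.} In case (a), $\Tsf(x^\ast)=0$ implies $\|\gamma\nabla d(x^\ast)\|\le\beta$. Lemma~\ref{Lem:Restart}, applied to $\gamma\nabla d$ at $\xhat$ and $x^\ast$ with $\tau=R/\beta$, gives $\|\gamma\nabla d(\xhat)\|^2\le2\beta^2$. So $\|\Tsf(\xhat)\|\le3\beta\le36\,\Ecal_t$.

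In the other cases, $\Ecal_t=\beta\ell/\sqrt t$. In case (b), \eqref{Eq:Final} and $\ell\ge\Lambda\log2$ give $\|\Tsf(\xhat)\|\le8\beta\Lambda/\sqrt t\le12\,\Ecal_t$.

In case (c), the inequality $4\Lambda\le(1+\Lambda)^2$ gives $2\le K\le\log_2(4\Lambda)\le3\ell<\sqrt t/4\le b$. Hence $m\ge1$ and $m\ge t/(8K)$. Also $R/\tau_1\le\beta/\sqrt t$. Combining~\eqref{Eq:Inner}, \eqref{Eq:Outer}, and~\eqref{Eq:Final}, we obtain
$$\|\Tsf(\xhat)\|\le\frac{(4\sqrt K+16)\beta}{\sqrt m}\le\frac{16\sqrt K\beta}{\sqrt m}\le\frac{16\sqrt8\,K\beta}{\sqrt t}\le140\,\Ecal_t.$$
This proves the proposition.

For Corollary~\ref{Cor:Calls}, regard $\beta\ell/\sqrt t$ as a function of a real $t>0$, and let $t_0$ be the point where it equals $\epsilon$. Since $\ell$ decreases with $t$, Proposition~\ref{Prop:Batch} shows that $t\ge\max\{3,140^2t_0\}$ calls suffice. Proposition~\ref{Prop:Lower}(a) shows that $t<t_0/300^2$ calls do not. Writing $t_0=(s\beta/\epsilon)^2$, we have $s(e^s-1)=X$. Up to absolute constants, this gives $s^2=X$ for $X\le2$ and $s=\log X$ for $X\ge2$.\qed

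\subsection{Proof of Proposition~\ref{Prop:Online}}
\label{Sec:ProofOnline}

The operator $\Asf=\Isf-\Gsf\circ\Dsf$ is monotone and $2$-Lipschitz. Conditionally on the past, $g^k$ has mean $\Asf(z^{k-1})$ and second moment at most $M^2$. By Jensen's inequality, $\|\Asf\|\le M$ everywhere. The point $\bar z^0=\Gsf(x^\ast)$ is a zero of $\Asf$. Since $\Dsf(\bar z^0)=x^\ast$, we have $\|u^0-\bar z^0\|\le R+M$.

For $j\ge1$, let $\bar z^j$ solve $\bar z^j+\tau_j\Asf(\bar z^j)=u^{j-1}$. A solution exists by Brouwer's theorem. By monotonicity, it is unique and depends continuously on $u^{j-1}$. Within stage $j$,
$$k(z^k-\bar z^j)=(k-1)(z^{k-1}-\bar z^j)-\tau_j\big(g^k-\Asf(\bar z^j)\big).$$
After squaring, the cross term has nonpositive conditional expectation by monotonicity. The last term has second moment at most $4\tau_j^2M^2$. Summing over $k$ gives $\E\|u^j-\bar z^j\|^2\le4\tau_j^2M^2/m$. Applying Lemma~\ref{Lem:Restart} along each sample path and taking expectations, we get
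$$\E\|\Asf(\bar z^K)\|^2\le\frac{(R+M)^2}{\tau_1^2}+\frac{16(K-1)M^2}m\le\frac{16KM^2}m.$$
Since $\Dsf$ is nonexpansive,
$$\|\xhat-\Psf(\xhat)\|\le\|\Asf(u^K)\|\le\|\Asf(\bar z^K)\|+2\|u^K-\bar z^K\|.$$
With $\tau_K=1$, Minkowski's inequality bounds the root mean square of the right side by $(4\sqrt K+4)M/\sqrt m\le8\sqrt KM/\sqrt m$. The claim follows from $t\le(m+1)K\le2mK$.\qed

\end{document}
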